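\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\soft}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newcommand{\thmax}{\theta_{\max}}
\newcommand{\thmin}{\theta_{\min}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\sign}{sign}

\title{Ada-LISTA: A Sharp Sparsity Threshold for Deterministic Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ada-LISTA is an unfolded thresholding network that uses one weight matrix for many dictionaries. It is known to converge at a linear rate $\gamma^{-k}$, without ever selecting a wrong atom, when the sparsity $s$ and the coherence $\bmu$ satisfy $2\gamma\bmu s<1$. For redundant dictionaries in dimension $n$, this allows only $O(\sqrt n)$ nonzeros. We prove that for random signals, such as those with a random support and Gaussian coefficients, the same network has the same guarantee up to $2\gamma^2\bmu^2s\ln m=1-o(1)$, where $m$ is the number of atoms. This holds for every incoherent dictionary obeying a mild spectral bound, for all layers simultaneously, and in the presence of noise. It allows of order $n/\ln m$ nonzeros, and we show that the threshold, including the constant $2$, is exact for equiangular tight frames. The guarantee extends to permuted and noisy dictionaries and, after a slight rounding of the shrinkage function, to coefficients of arbitrary magnitudes.
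\end{abstract}

\section{Introduction}

In sparse coding one observes $y=Dx^*+e$, where $D\in\R^{n\times m}$ is a dictionary, $x^*$ has $s$ nonzeros and $e$ is noise, and one wishes to find $x^*$. A standard solver is ISTA \cite{ista}, which alternates a gradient step with the soft threshold $\soft_\theta(t)=\sign(t)(|t|-\theta)_+$. LISTA \cite{lista} unfolds these iterations into a network whose weights are learned for one dictionary. Aberdam, Golts and Elad \cite{ada} removed the tie to a single dictionary. Their solver, Ada-LISTA, takes $D$ as an input and learns a matrix $W\in\R^{n\times n}$ that is shared by all models.

The main theorem of \cite{ada} (Theorem 2 there) describes the dictionaries that a given $W$ can serve. Suppose that the diagonal of $G=D^TW^TD$ is within $\epsilon_d$ of $1$, and that its other entries are at most $\bmu$ in magnitude. If $2\gamma(\epsilon_d+\bmu s)<1$, then the iterates with thresholds $\theta_k=\thmax\gamma^{-k}$ satisfy
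\begin{equation}\label{eq:goal}
\Supp(x_k)\subseteq\Supp(x^*),\qquad \|x_k-x^*\|_\infty\le 2\,\thmax\gamma^{-k},
\end{equation}
until $\theta_k$ reaches the noise level. For $m\ge2n$ the coherence is at least of order $n^{-1/2}$, so this requires $s=O(\sqrt n)$. No coherence-based guarantee for \emph{all} signals can do better in order, because a union of two bases can give a signal two representations of cardinality $1/\bmu$ \cite{dh}.

Convex programs are known to pass this square-root bottleneck on \emph{typical} signals \cite{tropp,cp}. Those proofs apply Hoeffding's inequality to a dual certificate that is linear in the random signs. The intermediate layers of a network have no such form, since each depends on the signal through all the preceding nonlinearities.

\paragraph{Main Contributions:} We determine how far \eqref{eq:goal} extends for typical signals.
\begin{itemize}
\item We prove \eqref{eq:goal}, with high probability, for
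\[
s\le\frac{1-o(1)}{2\gamma^2\bmu^2\ln m}\qquad\text{in place of}\qquad s<\frac1{2\gamma\bmu}.
\]
The dictionary is deterministic. The architecture, the shared weight matrix and the thresholds are those of \cite{ada} (Theorems \ref{th:coh} and \ref{th:main}).
\item We prove a matching converse. On every real equiangular tight frame of redundancy at least two, \eqref{eq:goal} fails with high probability above this threshold (Theorem \ref{th:sharp}).
\item We obtain the same quadratic gain, up to the logarithm, under model variations. For dictionary noise of level $\sigma$, the admissible sparsity grows from order $\sqrt n/\sigma$ to order $n/(\sigma^2\ln m)$ (Theorem \ref{th:noisy}).
\item We show that random signs alone suffice, with arbitrary magnitudes and the same threshold, if the corners of the shrinkage are slightly rounded (Theorem \ref{th:round}).
\end{itemize}
Section \ref{sec:related} compares these results with the literature. The proofs are in the appendices.

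\section{Solver and Signal Model}

We study the scheme for which the guarantees of \cite{ada} are stated.

\begin{definition}[Ada-LISTA, single matrix \cite{ada}]\label{def:ada}
Fix $W\in\R^{n\times n}$, $\thmax>0$ and $\gamma>1$, and let $\theta_k=\thmax\gamma^{-k}$. On input $(y,D)$, set $x_0=0$ and
\begin{equation}\label{eq:ada}
x_{k+1}=\soft_{\theta_{k+1}}\big(x_k+D^TW^T(y-Dx_k)\big).
\end{equation}
\end{definition}

Throughout, $L=\ln m$, $A=WD$, $G=A^TD$, $S=\Supp(x^*)$ and $s=|S|$. The columns of $A$ and $D$ are $a_j$ and $d_j$. Subscripts by sets denote submatrices, and $\|\cdot\|$ is the spectral norm.

\begin{definition}[Coherence and support coherence]
Let
\[
\bmu=\max_{i\ne j}|G_{ij}|,\qquad
\nu=\max_{1\le j\le m}\max\big\{\|G_{j,S\setminus\{j\}}\|_2,\ \|G_{S\setminus\{j\},j}\|_2\big\}\le\bmu\sqrt s.
\]
\end{definition}

For a positive random variable $Y$, write $\Ent(Y)=\E[Y\ln Y]-\E Y\ln\E Y$.

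\begin{definition}[Regular coefficients]
A random vector is \emph{$\kappa$-regular} if its entries are independent and, for a common scale $\tau>0$, the law of each entry has a density bounded by $1/\tau$ and satisfies the logarithmic Sobolev inequality
\[
\Ent(e^f)\le\kappa\tau^2\,\E[(f')^2e^f]\qquad\text{for all bounded Lipschitz } f.
\]
It is \emph{symmetric} if each entry has the same law as its negative.
\end{definition}

I.i.d.\ Gaussian coefficients, which are used in the experiments of \cite{ada}, are $1$-regular, as are i.i.d.\ uniform ones. Another example is $\pm\alpha_j+g_j$, with independent random signs, standard Gaussians $g_j$ and arbitrary $|\alpha_j|\le R$. Here $\kappa$ depends only on $R$ \cite{zim}. We assume no lower bound on the nonzero coefficients.

\begin{definition}[Noise floor]\label{def:noise}
Given $\eps\in(0,1)$, we allow either of two noise models.
\begin{enumerate}
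\item[(i)] The noise is arbitrary and may depend on $x^*$. Then $\thmin=\frac{20}\eps\big(\|A^Te\|_\infty+\nu\|A_S^Te\|_2\big)$.
\item[(ii)] The noise is $\mathcal N(0,\sigma_e^2I)$, independent of $x^*$. Then $\thmin=\frac{20}\eps\,\alpha\sigma_e\sqrt L$, where $\alpha=\max\{\|A_S\|,\max_j\|a_j\|_2\}$.
\end{enumerate}
\end{definition}

Since $\nu\|A_S^Te\|_2\le\bmu s\|A^Te\|_\infty$, the first floor is within a constant factor of the floor in \cite{ada} wherever that result applies. The second has the usual order $\sigma_e\sqrt{\ln m}$. Without noise, $\thmin=0$.

\section{Ada-LISTA: Average-Case Study}

In all statements, $\gamma>1$, $\kappa\ge1$ and $\eps\in(0,1)$ are arbitrary, and $c,C>0$ are constants that depend only on them. We begin with the form of the guarantee that involves only the coherence and the norm of $G$. It is proved in Appendix \ref{ap:coh}.

\begin{theorem}[Convergence up to the sharp threshold]\label{th:coh}
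Let $S$ be a uniformly random set of size $s$ and, given $S$, let $x^*_S$ be symmetric and $\kappa$-regular. Suppose that $\max_i|G_{ii}-1|\le c$, $\bmu L\le c$, $s\|G\|\le cm$, and
\begin{equation}\label{eq:thr}
s\le\frac{(1-\eps)^2}{2\gamma^2\bmu^2\ln m}.
\end{equation}
Then the following holds with probability at least $1-Cm^{-\eps/2}$. If $\thmax\ge\|A^Ty\|_\infty$, then for every $k\ge0$ with $\theta_k>\thmin$,
\[
\Supp(x_k)\subseteq S\qquad\text{and}\qquad\|x_k-x^*\|_\infty\le2\,\thmax\gamma^{-k}.
\]
\end{theorem}

The side conditions are mild. When $\bmu L>c$, the right side of \eqref{eq:thr} is $O(1/\bmu)$, an order that \cite{ada} already reaches. For $W=I$ and a unit-norm tight frame with $m\ge2n$, we have $\|G\|=m/n$ and $\bmu^2\ge1/(2n)$, so the spectral condition follows from \eqref{eq:thr} for large $m$. For the union of the standard and Hadamard bases, for example, the admissible sparsity rises from $\sqrt n/(2\gamma)$ to $(1-o(1))\,n/(2\gamma^2\ln m)$.

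Theorem \ref{th:coh} follows from our main result, in which the support is fixed as well. It gives conditions under which a trained network serves a dictionary, and each of them can be checked directly from $G$ and $S$. The proof is in Appendix \ref{ap:main}.

\begin{theorem}[The applicable dictionaries]\label{th:main}
Fix $W$, $D$ and $S$, and let $x^*_S$ be symmetric and $\kappa$-regular. Suppose that:
\begin{enumerate}
\item the active atoms are well conditioned: $\|G_{SS}-I\|\le c$;
\item no single correlation is large: $\bmu^4(s+L)L^3\le c$;
\item the support coherence is below the threshold: $\gamma\nu\sqrt{2L}\le1-\eps$.
\end{enumerate}
Then the conclusion of Theorem \ref{th:coh} holds, with probability at least $1-Cm^{-\eps/2}$.
\end{theorem}

Condition 2 permits $s$ of order $\bmu^{-4}L^{-3}$, so Condition 3 is normally the binding one. No parameter of the network is tuned to $D$, and the result therefore applies to both model variations analyzed in \cite{ada}.
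\begin{enumerate}
\item \textbf{Random permutations.} Iteration \eqref{eq:ada} commutes with relabeling the atoms. A fixed support in a uniformly permuted dictionary is thus a uniform support in the original one, and Theorem \ref{th:coh} applies as it stands.
\item \textbf{Noisy dictionaries.} Conditions 1--3 survive Gaussian perturbations of $D$ with entrywise variance $\sigma^2/n$ as long as $\sigma^2(s+L^3)L\le cn$. Appendix \ref{ap:noisy} gives the precise statement.
\end{enumerate}

We next show that \eqref{eq:thr} cannot be improved. A real equiangular tight frame has unit columns, $DD^T=\frac mnI$, and $|d_i^Td_j|=\bmu$ for all $i\ne j$. Infinitely many exist with $m=2n$ \cite{sh}. The following is proved in Appendix \ref{ap:sharp}.

\begin{theorem}[Sharpness]\label{th:sharp}
Take any sequence of real equiangular tight frames with $m\ge2n$ and $n\to\infty$. Let $W=I$ and $e=0$, and draw $x^*$ as in Theorem \ref{th:coh}, where $2\gamma^2\bmu^2s\ln m\to\ell\in(0,\infty)$. If $\ell<1$, the conclusion of Theorem \ref{th:coh} holds with probability tending to one. If $\ell>1$, then with probability tending to one, for every $\thmax>0$ some iterate has a nonzero entry outside $S$.
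\end{theorem}

Regularity of the coefficients is needed in our proof only to handle the corners of $\soft_\theta$. Let $\tilde\pi$ be the odd function whose derivative equals $1$ on $[0,1]$, decreases linearly to $0$ on $[1,1+\eps/10]$, and vanishes afterwards. The \emph{rounded shrinkage} $t\mapsto t-\theta\tilde\pi(t/\theta)$ vanishes on $[-\theta,\theta]$ and differs from $\soft_\theta$ by at most $\eps\theta/20$. Appendix \ref{ap:round} proves the following.

\begin{theorem}[Arbitrary magnitudes]\label{th:round}
Use the rounded shrinkage in \eqref{eq:ada}. Let $x^*_S$ have arbitrary fixed magnitudes and independent uniform signs, and assume Conditions 1 and 3. For every depth $K\ge1$, the conclusion of Theorem \ref{th:coh} holds for the layers $k\le K$ with probability at least $1-CKm^{-\eps/2}$.
\end{theorem}

We close this section with the idea behind Theorem \ref{th:main}. Layer $k$ shrinks its input by a vector $\theta_kz_k$ with $\|z_k\|_\infty\le1$. We show that linear functions of $z_k$ concentrate as well as if its entries were independent. Lipschitz concentration alone cannot give this, because the Lipschitz constant of $z_k$ grows like $1/\theta_k$. However, only a fraction of order $\theta_k$ of the coordinates respond to a change in the signal. Their interaction is therefore smaller by a factor $\sqrt{\theta_k}$ at each end, and these two factors cancel the loss. What remains of the gradient has a bounded integral along each coordinate, and we treat it as a bounded difference.

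\section{Related Work}\label{sec:related}

The closest work is \cite{ada}, whose solver, thresholds and conclusion we keep. Its proof follows \cite{zarka}, which builds on the analyses of LISTA and ALISTA in \cite{cpss,alista}. Coherence analyses of thresholding with decreasing thresholds appear in \cite{maleki,jiao}. Later work improved the rate, using momentum and adaptive parameters, under the condition $s<(1+1/\bmu)/2$ \cite{hyper}. For varying random measurement matrices, the guarantee of \cite{icl} needs of order $s^2\ln m$ measurements. All these results stay in the range $s=O(1/\bmu)$. Within that range they cover every signal, while ours cover typical signals in a nearly quadratically larger range.

Under restricted eigenvalue assumptions, proximal gradient homotopy converges linearly at larger sparsity \cite{xz}. That analysis allows wrong atoms along the way, and its assumptions do not follow from coherence beyond $s=O(1/\bmu)$.

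For deterministic dictionaries and random signals, sparsity of order $n/\ln m$ is reached in \cite{tropp,cp}. Those results concern the minimizer of a convex program. Among fast algorithms, one-step thresholding has been analyzed for coefficients of comparable size \cite{sv}, and orthogonal matching pursuit for decaying coefficients \cite{schnass}. For Gaussian dictionaries, the Lasso recovers the support at the sharp threshold $n\approx2s\ln m$ \cite{wain}. When $\bmu=n^{-1/2}$ and $\gamma\to1$, \eqref{eq:thr} gives the same constant, for a deterministic dictionary and at every layer.

Several ingredients of our proofs come from earlier work. Solving the problem on the true support and then checking the other atoms is the witness method of \cite{wain}. Lemma \ref{lem:sub} is a variant of the random submatrix bounds of \cite{tropp,cd}, and is proved by their method. Lemma \ref{lem:ent} combines standard tools of the entropy method \cite{ledoux}. Appendix \ref{ap:round} uses the discrete gradient bound of \cite{bg}, and sign flips of smooth iterations were used for variance bounds in \cite{dls}. To our knowledge, the new step is Lemma \ref{lem:key}, which gives sharp concentration for a nonsmooth iteration, uniformly in the depth.

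\section{Conclusions}

On typical signals, the condition $2\gamma\bmu s<1$ for Ada-LISTA can be replaced by $2\gamma^2\bmu^2s\ln m<1$, and this is exact for equiangular tight frames. The result is asymptotic: our constant $c$ is very small, and we make no claim about small dictionaries. Like \cite{ada}, we do not analyze training. The converse concerns $W=I$ and geometric thresholds, so other parameters might do better. It also remains open whether Theorem \ref{th:round} holds without rounding.

\appendix

\section{Probabilistic Tools}

In all the proofs, $m$ is assumed large in terms of the fixed parameters. Smaller $m$ are covered by increasing $C$. Absolute values of vectors, and inequalities between vectors, are entrywise.

We use the matrix Chernoff bound \cite[Theorem 1.1]{chern}. If $X_i$ are independent positive semidefinite matrices of order at most $m$ (possibly scalars), with $\|X_i\|\le R$ and $\|\sum_i\E X_i\|\le M$, then
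\begin{equation}\label{eq:ch}
\PP\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le m\,(eM/t)^{t/R}.
\end{equation}
In particular,
\begin{equation}\label{eq:ch2}
M\le RL\quad\Longrightarrow\quad\PP\Big(\Big\|\sum_iX_i\Big\|\ge30RL\Big)\le m^{-70}.
\end{equation}
Call a set \emph{$q$-random} if it contains the indices independently, each with probability at most $q$.

\begin{lemma}[Random submatrices]\label{lem:sub}
For every $\eta\in(0,1]$ there is $\zeta(\eta)\in(0,1]$ such that the following holds for large $m$. Let $Q$ be a square matrix of order at most $m$ with zero diagonal. Suppose that $|Q_{ij}|\le1/L$, that every row and column has squared norm at most $1/(qL)$, and that $q\|Q\|\le\zeta(\eta)$. If $N$ is $q$-random, then $\PP(\|Q_{NN}\|>\eta)\le m^{-20}$.
\end{lemma}

\begin{proof}
Fix an index set $J$. The sets $N_1=N\cap J$ and $N_2=N\setminus J$ are independent. Apply \eqref{eq:ch} to $\sum_{j\in N_2}qQ_{\cdot j}Q_{\cdot j}^T$, with $R=1/L$ and $M=\zeta^2$. For any $\zeta_1>0$, this gives
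\[
\PP\big(q\|Q_{\cdot N_2}\|^2\ge\zeta_1\big)\le m(e\zeta^2/\zeta_1)^{\zeta_1L}.
\]
By \eqref{eq:ch2} with $R=L^{-2}$, all rows of $Q_{\cdot N_2}$ have squared norm at most $30/L$, except with probability $m^{-69}$. Condition on an $N_2$ that has both properties, and apply \eqref{eq:ch} to the outer products of the rows indexed by $N_1$:
\[
\PP\big(\|Q_{N_1N_2}\|\ge\eta/8\mid N_2\big)\le m(64e\zeta_1/\eta^2)^{\eta^2L/1920}.
\]
Choosing first $\zeta_1$ and then $\zeta$ small, we obtain $\PP(\|Q_{N_1N_2}\|\ge\eta/8)\le m^{-22}$.

Now let $J$ be uniformly random, and pad submatrices with zeros. Since the diagonal vanishes, $Q_{NN}=4\E_JQ_{N_1N_2}$. As $\|Q\|\le m$, it follows that
\[
\|Q_{NN}\|\le\eta/2+4m\,\PP_J(\|Q_{N_1N_2}\|\ge\eta/8).
\]
By Markov's inequality, the last term exceeds $\eta/2$ with probability at most $8m^{-21}/\eta$.
\end{proof}

We also use three standard facts \cite[Chapter 5]{ledoux}.
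\begin{itemize}
\item \emph{Tensorization.} For a product measure, $\Ent(Y)\le\sum_j\E\Ent_j(Y)$, where $\Ent_j$ acts on coordinate $j$.
\item \emph{Holley--Stroock perturbation.} Reweighting a measure by $e^h$ multiplies its logarithmic Sobolev constant by at most $e^{\sup h-\inf h}$.
\item \emph{Herbst's argument.} If $\Ent(e^{\lambda F})\le\frac12V\lambda^2\E e^{\lambda F}$ for $0<\lambda\le\lambda_0$, then $\E e^{\lambda(F-\E F)}\le e^{V\lambda^2/2}$ for the same $\lambda$.
\end{itemize}

\begin{lemma}[Entropy bound for a split gradient]\label{lem:ent}
Let $\xi$ be $\kappa$-regular with $\tau=1$, and let $f$ be a bounded Lipschitz function of $\xi$. Suppose that $|\partial_jf|\le\rho_j+g_j$ almost everywhere, with $\rho_j,g_j\ge0$. Suppose also that $\int_\R\rho_j\,d\xi_j\le\omega_j$ for all values of the other coordinates, where the $\omega_j$ are constants. Then
\[
\sqrt{\frac{\Ent(e^f)}{\E e^f}}\le\frac{\|\omega\|_2}{\sqrt8}+\sqrt{\kappa e^{\|\omega\|_\infty}\frac{\E[\|g\|_2^2e^f]}{\E e^f}}.
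\]
\end{lemma}

\begin{proof}
Consider first one coordinate, with law $\mathsf P$. Write $f=f_1+f_2$, with $f_1,f_2$ Lipschitz, $|f_1'|\le\rho$ and $|f_2'|\le g$. Then $f_1$ takes values in an interval of length $\omega$. Let $\mathsf P_1\propto e^{f_1}\mathsf P$, $\mathsf P_2\propto e^f\mathsf P$ and $\Delta=\KL(\mathsf P_2\|\mathsf P_1)$.

The divergence $\KL(\mathsf P_1\|\mathsf P)$ equals $\int_0^1tV_t\,dt$, where $V_t\le\omega^2/4$ is the variance of $f_1$ under the law proportional to $e^{tf_1}\mathsf P$. Hence
\begin{equation}\label{eq:kl}
\KL(\mathsf P_1\|\mathsf P)\le\omega^2/8.
\end{equation}
Together with Pinsker's inequality, this gives
\[
\frac{\Ent(e^f)}{\E e^f}=\KL(\mathsf P_2\|\mathsf P)=\Delta+\KL(\mathsf P_1\|\mathsf P)+\E_{\mathsf P_2}f_1-\E_{\mathsf P_1}f_1
\le\Delta+\frac{\omega^2}8+\omega\sqrt{\frac\Delta2}=\Big(\frac\omega{\sqrt8}+\sqrt\Delta\Big)^2.
\]
By the Holley--Stroock perturbation bound, $\Delta\le\kappa e^\omega\E_{\mathsf P_2}g^2$. This proves the case of one coordinate. In general, tensorization yields
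\[
\Ent(e^f)\le\sum_j\E\Big(\omega_j\sqrt{\E_je^f/8}+\sqrt{\kappa e^{\omega_j}\E_j[g_j^2e^f]}\Big)^2,
\]
and Minkowski's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:coh}}\label{ap:coh}

Let $c_0\le1$ be the constant of Theorem \ref{th:main}. We verify its conditions for $c$ small enough. Condition 3 follows from \eqref{eq:thr} and $\nu\le\bmu\sqrt s$. Since $\bmu^2sL\le1$, we have $\bmu^4(s+L)L^3\le(\bmu L)^2+(\bmu L)^4\le c_0$, which is Condition 2.

For Condition 1, let $Q$ be the off-diagonal part of $G$, and let $q=s/m$. The entries of $Q$ are at most $1/L$, its rows and columns have squared norm at most $m\bmu^2\le1/(qL)$, and $q\|Q\|\le2c\le\zeta(c_0/2)$. Let $N$ contain each index independently with probability $q$. Lemma \ref{lem:sub} gives $\PP(\|Q_{NN}\|>c_0/2)\le m^{-20}$.

A binomial variable with integer mean has that mean as a median, so $\PP(|N|\ge s)\ge1/2$. On this event, a uniform $s$-subset of $N$ is distributed as $S$. Passing to a submatrix does not increase the norm, so $\PP(\|Q_{SS}\|>c_0/2)\le2m^{-20}$. Adding the diagonal, we obtain Condition 1 outside this event. It remains to apply Theorem \ref{th:main} conditionally on $S$. \qed

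\section{Proof of Theorem \ref{th:main}}\label{ap:main}

After scaling the signal, the noise and the thresholds together, we may assume $\tau=1$. Put
\[
H=\gamma(I-G),\qquad B=H_{SS},\qquad\delta=\gamma c\le1/10,\qquad\pi(t)=\max\{-1,\min\{t,1\}\}.
\]
Then $\|B\|\le\delta$, $\gamma\nu\le L^{-1/2}$ and $\soft_\theta(t)=t-\theta\pi(t/\theta)$. We define $\theta_k=\thmax\gamma^{-k}$ for all $k\in\mathbb Z$.

If $B_0$ is the diagonal part of $B$, then $B^r-B_0^r=\sum_{i=0}^{r-1}B_0^i(B-B_0)B^{r-1-i}$. This identity, for $B$ and for $B^T$, shows that
\begin{equation}\label{eq:rows}
\text{each row and column of the off-diagonal part of $B^r$ has norm at most } r\delta^{r-1}\gamma\nu.
\end{equation}

\subsection{An auxiliary sequence}

For $\xi\in\R^S$, define $z_k\in[-1,1]^S$ and $u_k\in\R^m$, for $k\in\mathbb Z$, by
\begin{equation}\label{eq:aux}
z_k=\pi\big(\xi/\theta_k+\pi(u_{k,S})\big),\qquad u_k=-\sum_{r\ge1}H_{\cdot S}B^{r-1}z_{k-r}.
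\end{equation}
These equations define a contraction in the norm $\sup_k\|z_k\|_2$, with constant $\delta/(1-\delta)$. They therefore have a unique solution, which is the limit of the fixed-point iteration started at zero. The solution is odd in $\xi$.

Let $\Delta$ denote the difference between the values at two inputs. Each step of the fixed-point iteration bounds the new $\theta_k\|\Delta z_k\|_2$ by $\|\Delta\xi\|_2+\sum_r\delta^r\theta_{k-r}\|\Delta z_{k-r}\|_2$. Consequently,
\begin{equation}\label{eq:lip}
\|\Delta z_k\|_2\le\frac{2\|\Delta\xi\|_2}{\theta_k},\qquad
\|\Delta u_{k,S}\|_2\le\frac{3\delta\|\Delta\xi\|_2}{\theta_k},\qquad
\|\Delta u_k\|_\infty\le\frac{\|\Delta\xi\|_2}{\theta_k}.
\end{equation}

The noise acts as a shift of $\xi$. Define $b\in\R^m$ by $b_S=G_{SS}^{-1}A_S^Te$, and $b_j=a_j^Te-G_{jS}b_S$ for $j\notin S$.

\begin{lemma}[Reduction]\label{lem:red}
Let $\xi=x^*_S+b_S$, $k\ge0$ and $\thmax\ge\|A^Ty\|_\infty$. If $\|u_l\|_\infty+\|b\|_\infty/\theta_l\le1$ for all integers $l\le k$, then $x_k$ satisfies \eqref{eq:goal}.
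\end{lemma}

\begin{proof}
We pad vectors with zeros, so that $A^Ty=G\xi+b_{S^c}$. For $l\le k$, define
\[
\hat x_l=\xi+\theta_l(u_{l,S}-z_l)=\soft_{\theta_l}(\xi+\theta_lu_{l,S}),
\]
where the second equality uses $\pi(u_{l,S})=u_{l,S}$. By \eqref{eq:aux}, $u_l=H_{\cdot S}(u_{l-1,S}-z_{l-1})$, that is, $\theta_lu_l=(I-G)(\hat x_{l-1}-\xi)$. Hence
\[
\hat x_{l-1}+A^T(y-D\hat x_{l-1})=\xi+\theta_lu_l+b_{S^c}.
\]
Outside $S$, the entries of this vector are at most $\theta_l$ in magnitude. Its soft threshold is therefore $\hat x_l$, so $(\hat x_l)_{l\le k}$ obeys \eqref{eq:ada}.

For $l\le0$ we have $\soft_{\theta_l}(A^Ty)=0$. The soft threshold is $1$-Lipschitz, so $\|\hat x_l\|_2/\theta_l\le\delta\|\hat x_{l-1}\|_2/\theta_{l-1}$ for these $l$. The ratios $\|\hat x_l\|_2/\theta_l$ stay bounded as $l\to-\infty$, which forces $\hat x_0=0$. Thus $x_k=\hat x_k$ is supported in $S$, and
\[
\|x_k-x^*\|_\infty\le\|b\|_\infty+\theta_k(\|u_k\|_\infty+\|z_k\|_\infty)\le2\theta_k.\qedhere
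\]
\end{proof}

\subsection{Splitting the powers of $B$}

On a sparse random set, each power of $B$ is the sum of a part with a deterministic entrywise bound and a part of small norm.

\begin{lemma}[Splitting]\label{lem:split}
Let $\beta\in(0,1)$, and let $c$ be small enough in terms of $\beta$ and $\gamma$. Put $p_*=\beta\sqrt{L/(s+L)}$. For each $r\ge1$ and $q\in[p_*,1]$ there are a deterministic decomposition $(B^r)^T=P+Q$ and a deterministic, monotone, subadditive map $T:\R_+^S\to\R_+^S$ such that:
\begin{enumerate}
\item[(a)] $\|T\phi\|_2\le\beta^r\|\phi\|_2$ and $\|T\phi\|_\infty\le\beta^r\|\phi\|_\infty$ for all $\phi\in\R_+^S$.
\item[(b)] If $N\subseteq S$ is $q$-random, then with probability at least $1-2m^{-20}$ we have $\|Q_{NN}\|\le\beta^r\sqrt q$, and $|Pw|\le T|w|$ for all $w$ supported in $N$. For $q=1$ this holds surely.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q=1$, take $P=0$ and $T=0$. Now let $q<1$.

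For $r=1$, take $P=B_0$ and $T\phi=\delta\phi$. Condition 2 gives $(\gamma\bmu L)^4\le\gamma^4cL/(s+L)\le p_*^2$, so the entries of $Q/\sqrt q$ are at most $1/L$. Its rows and columns have squared norm at most $1/(qL)$, and $q\|Q/\sqrt q\|\le2\delta\le\zeta(\beta)$. Lemma \ref{lem:sub} gives (b).

For $r\ge2$, put $\lambda_r=r\delta^{r-1}\le(2\sqrt\delta)^r$. Let $P'$ consist of the off-diagonal entries of $(B^r)^T$ that exceed $\lambda_r\sqrt q/L$ in magnitude, and let $P$ be $P'$ plus the diagonal of $B^r$. By \eqref{eq:rows}, each row and column of $P'$ has at most $L/q$ nonzeros and $\ell_1$ norm at most $\lambda_r/\sqrt q$. By Schur's test, $\|Q\|\le2\delta^r+\lambda_r/\sqrt q\le2\lambda_r/\sqrt q$. Thus $\zeta(1)Q/(2\lambda_r\sqrt q)$ satisfies the hypotheses of Lemma \ref{lem:sub} with $\eta=1$. Except with probability $m^{-20}$,
\[
\|Q_{NN}\|\le2\lambda_r\sqrt q/\zeta(1)\le\beta^r\sqrt q.
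\]
By \eqref{eq:ch2}, except with probability $m^{-69}$, each row of $P'$ has at most $30L$ nonzeros in the columns $N$. The Cauchy--Schwarz inequality then gives $|Pw|\le T|w|$, where
\[
(T\phi)_j=\delta^r\phi_j+\Big(30L\sum_l(P'_{jl})^2\phi_l^2\Big)^{1/2}.
\]
By \eqref{eq:rows}, $T$ multiplies both norms in (a) by at most $\delta^r+\sqrt{30}\,\lambda_r\le\beta^r$.
\end{proof}

\subsection{Concentration of one layer}

\begin{lemma}[Sharp concentration]\label{lem:key}
Let $\eta\in(0,1)$. Let $c$ be small enough and $m$ large enough in terms of $\eta,\kappa,\gamma$. Let $\xi$ be $\kappa$-regular with $\tau=1$, not necessarily symmetric. For every $k\in\mathbb Z$, every unit vector $v\in\R^S$ and every $t\in(0,3]$,
\[
\PP\big(|\ip{v,z_k-\E z_k}|>(t+\eta)\sqrt L\big)\le3m^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
We choose a large $\Gamma$ in terms of $\eta$, then a small $\beta\le1/8$ in terms of $\Gamma,\eta,\kappa$, and finally $c$. For $i\ge0$, let
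\[
N_i=\{j\in S:|\xi_j|<2\theta_{k-i}\},\qquad p_i=\min\{1,4\theta_{k-i}\}.
\]
The sets $N_i$ increase with $i$, and $N_i$ is $p_i$-random by the density bound. Outside $N_i$, both $z_{k-i}$ and $\pi(\xi/\theta_{k-i})$ equal $\sign\xi$.

\medskip\noindent\textbf{Step 1: Large entries of $v$.}
Write $v=v^{(1)}+v^{(2)}+v^{(3)}$, where $v^{(1)}$ holds the entries of magnitude at most $\Gamma\sqrt{p_0/L}$, $v^{(3)}$ holds those of magnitude above $\Gamma/\sqrt L$, and $v^{(2)}$ holds the rest. Set
\[
F=\ip{v^{(1)},z_k}+\ip{v^{(2)},\pi(\xi/\theta_k)}.
\]
We have $\|v^{(3)}\|_1\le\sqrt L/\Gamma$. With $Y=|N_0\cap\Supp(v^{(2)})|$, it follows that $|\ip{v,z_k}-F|\le\sqrt L/\Gamma+2\sqrt Y$. The vector $v^{(2)}$ has at most $L/(\Gamma^2p_0)$ nonzeros, so $\E Y\le L/\Gamma^2$. For large $\Gamma$, \eqref{eq:ch} gives $Y\le(\eta/16)^2L$ except with probability $m^{-20}$. In that case
\[
|\ip{v,z_k-\E z_k}-(F-\E F)|\le4\sqrt L/\Gamma+\eta\sqrt L/8\le\eta\sqrt L/2.
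\]
It therefore suffices to prove
\begin{equation}\label{eq:F}
\PP\big(|F-\E F|>(t+\eta/2)\sqrt L\big)\le2m^{-t^2/2}+m^{-70}.
\end{equation}

\medskip\noindent\textbf{Step 2: The case $p_0<p_*$.}
Let $F_0=\ip{v^{(1)}+v^{(2)},\pi(\xi/\theta_k)}$. Then $|F-F_0|\le2X$, where $X=\sum_{j\in N_0}|v^{(1)}_j|$. The terms of $X$ are at most $R=\Gamma\sqrt{\beta/L}$, and $\E X\le p_0\sqrt s\le\beta\sqrt L\le RL$. By \eqref{eq:ch2}, except with probability $m^{-70}$,
\[
|(F-\E F)-(F_0-\E F_0)|\le62\Gamma\sqrt{\beta L}\le\eta\sqrt L/2.
\]
The terms of $F_0$ are independent, so Hoeffding's inequality gives \eqref{eq:F}. From now on, $p_0\ge p_*$.

\medskip\noindent\textbf{Step 3: The gradient.}
For a Lipschitz function $h$, we have $\nabla\pi(h)=\mathbf 1\{|h|<1\}\nabla h$ almost everywhere. Hence, almost everywhere, the Jacobians satisfy
\[
\nabla z_{k-i}=\theta_{k-i}^{-1}\Lambda_i-\Lambda_i'\sum_{r\ge1}B^r\nabla z_{k-i-r}.
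\]
Here $\Lambda_i$ and $\Lambda_i'$ are diagonal, with entries
\[
(\Lambda_i)_{jj}=\mathbf 1\{|\xi_j/\theta_{k-i}+\pi(u_{k-i,j})|<1\},\qquad(\Lambda'_i)_{jj}=(\Lambda_i)_{jj}\mathbf 1\{|u_{k-i,j}|<1\},
\]
and both vanish outside $N_i$. Repeated substitution gives
\begin{equation}\label{eq:grad}
\nabla\ip{v^{(1)},z_k}=\sum_{i\ge0}\frac{\Lambda_iw_i}{\theta_{k-i}},\qquad w_0=v^{(1)},\qquad w_i=-\sum_{r=1}^i(B^r)^T\Lambda'_{i-r}w_{i-r}.
\end{equation}
By induction, $\|w_i\|_2\le(2\delta)^i\|\Lambda_0'w_0\|_2$ for $i\ge1$. Together with \eqref{eq:lip}, this shows that the remainder in the substitution tends to zero.

Let $P_{r,i},Q_{r,i},T_{r,i}$ be given by Lemma \ref{lem:split} with $q=p_i$. Let $\mathcal G$ be the event that part (b) of that lemma holds with $N=N_i$ for all $1\le r\le i$, and that $\|v^{(1)}_{N_0}\|_2\le6\Gamma\sqrt{p_0}$. The last requirement fails with probability at most $m^{-70}$, by \eqref{eq:ch2} with $R=\Gamma^2p_0/L$. Since $p_0\ge p_*\ge\beta/\sqrt{m+1}$, only $O(L)$ indices $i$ have $p_i<1$. Thus $\PP(\mathcal G^c)\le m^{-19}$.

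Define nonnegative vectors by $\phi_0=|v^{(1)}|$, $\psi_0=0$ and
\[
\phi_i=\sum_{r=1}^iT_{r,i}\phi_{i-r},\qquad
\psi_i=\sum_{r=1}^i\Big(T_{r,i}\psi_{i-r}+\big|(Q_{r,i}\Lambda'_{i-r}w_{i-r})_{N_i}\big|\Big).
\]
The $\phi_i$ are deterministic, and by induction $\|\phi_i\|\le(4\beta)^i\|v^{(1)}\|$ in both the $\ell_2$ and the $\ell_\infty$ norm. On $\mathcal G$ we claim that
\begin{equation}\label{eq:env}
|\Lambda_iw_i|\le\phi_i+\psi_i,\qquad\|\psi_i\|_2\le6\Gamma(4\beta)^ip_i.
\end{equation}
The first inequality follows by induction from Lemma \ref{lem:split}(b), because $\Lambda'_{i-r}w_{i-r}$ is supported in $N_i$ and $T_{r,i}$ is monotone and subadditive. For the second, induction and $p_0\le p_{i-r}\le p_i$ give, when $\delta\le\beta$,
\[
\|\psi_i\|_2\le\sum_{r=1}^i\beta^r\Big(6\Gamma(4\beta)^{i-r}p_i+\sqrt{p_i}\,(2\delta)^{i-r}\,6\Gamma\sqrt{p_0}\Big)\le12\Gamma(4\beta)^ip_i\sum_{r\ge1}4^{-r}\le6\Gamma(4\beta)^ip_i.
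\]

\medskip\noindent\textbf{Step 4: Splitting the gradient of $F$.}
Put
\[
\rho_j=\frac{|v^{(2)}_j|\,\mathbf 1\{|\xi_j|<\theta_k\}}{\theta_k}+\sum_{i\ge0}\frac{\phi_{i,j}(\Lambda_i)_{jj}}{\theta_{k-i}},\qquad g_j=(|\partial_jF|-\rho_j)_+.
\]
By \eqref{eq:lip}, the function $\xi_j\mapsto\xi_j/\theta_{k-i}+\pi(u_{k-i,j})$ increases with slope at least $(1-3\delta)/\theta_{k-i}$. So $(\Lambda_i)_{jj}=1$ on a set of values of $\xi_j$ of length at most $2\theta_{k-i}/(1-3\delta)$. Whatever the other coordinates are, $\int\rho_j\,d\xi_j\le\omega_j$, where
\[
\omega=\frac2{1-3\delta}\Big(|v^{(1)}|+|v^{(2)}|+\sum_{i\ge1}\phi_i\Big),\qquad
\|\omega\|_2\le\frac2{(1-3\delta)(1-4\beta)},\qquad\|\omega\|_\infty\le\frac{3\Gamma}{\sqrt L}.
\]
On $\mathcal G$, by \eqref{eq:grad}, \eqref{eq:env} and $p_i\le4\theta_{k-i}$,
\[
\|g\|_2\le\sum_{i\ge1}\|\psi_i\|_2/\theta_{k-i}\le24\Gamma\sum_{i\ge1}(4\beta)^i\le200\Gamma\beta.
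\]
Outside $\mathcal G$ we still have $\|g\|_2\le\|\nabla F\|_2\le3/\theta_k\le12/p_*\le m$.

\medskip\noindent\textbf{Step 5: The tail.}
Apply Lemma \ref{lem:ent} to $\lambda F$ and let $\lambda\to0$. This gives $\sqrt{\operatorname{Var}(F)/2}\le\|\omega\|_2/\sqrt8+\sqrt{\kappa\E\|g\|_2^2}$, so $\operatorname{Var}(F)\le4$.

Let $\tilde F=\min\{(F-\E F)_+,4\sqrt L\}$. Then $\E\tilde F\le2$ and $|\partial_j\tilde F|\le|\partial_jF|$ almost everywhere. For $0<\lambda\le3\sqrt L$ we have $1\le e^{\lambda\tilde F}\le m^{12}$ and $\lambda\|\omega\|_\infty\le9\Gamma$. Lemma \ref{lem:ent} yields
\[
\sqrt{\frac{\Ent(e^{\lambda\tilde F})}{\E e^{\lambda\tilde F}}}\le\lambda\bigg(\frac{\|\omega\|_2}{\sqrt8}+\sqrt{\kappa e^{9\Gamma}\big((200\Gamma\beta)^2+m^{2+12-19}\big)}\bigg)\le\Big(1+\frac\eta{10}\Big)\frac\lambda{\sqrt2},
\]
for $\beta$ and $\delta$ small and $m$ large. Herbst's argument and Markov's inequality at $\lambda=t\sqrt L/(1+\eta/10)$ give
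\[
\PP\big(\tilde F>2+(1+\eta/10)t\sqrt L\big)\le m^{-t^2/2}.
\]
For large $m$, $2+(1+\eta/10)t\sqrt L\le(t+\eta/2)\sqrt L<4\sqrt L$. This bounds the upper tail in \eqref{eq:F}. The lower tail follows by replacing $v$ with $-v$.
\end{proof}

\subsection{All layers at once}

Let $v_{j,r}$ be row $j$ of $H_{\cdot S}B^{r-1}$, with its $j$th entry set to zero if $j\in S$. The removed entry is at most $\delta^r$ in magnitude, and \eqref{eq:rows} gives
\begin{equation}\label{eq:v}
\|v_{j,r}\|_2\le r\delta^{r-1}\gamma\nu\qquad(1\le j\le m).
\end{equation}
For $j\notin S$, this bound is immediate from the definition of $\nu$.

\begin{lemma}\label{lem:all}
Let $\xi$ be $\kappa$-regular with $\tau=1$. With probability at least $1-Cm^{-\eps/2}$,
\[
\sup_{k\in\mathbb Z}\|u_k-\E u_k\|_\infty\le1-\eps/2.
\]
\end{lemma}

\begin{proof}
Write $\dot z_l=z_l-\E z_l$. By \eqref{eq:aux},
\begin{equation}\label{eq:usum}
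|u_{k,j}-\E u_{k,j}|\le3\delta+\sum_{r\ge1}|\ip{v_{j,r},\dot z_{k-r}}|.
\end{equation}
There are $O(L)$ layers $l$ with $m^{-4}/\gamma\le\theta_l\le m^4$. For each of them and each $j$, apply Lemma \ref{lem:key} with $\eta=\eps/12$. We take $t=\sqrt2(1+\eps/3)$ for $r=1$, and $t=3$ for $2\le r\le L$. Condition 3 and \eqref{eq:v} give
\begin{equation}\label{eq:each}
|\ip{v_{j,1},\dot z_l}|\le(1-\eps)(1+\eps/3)+\frac\eps{12}\le1-\frac{7\eps}{12},\qquad|\ip{v_{j,r},\dot z_l}|\le4r\delta^{r-1}\quad(2\le r\le L).
\end{equation}
The total failure probability is $O(Lm^{1-(1+\eps/3)^2}+L^2m^{-7/2})=O(m^{-\eps/2})$.

The bounds \eqref{eq:each} extend to all other layers with an additive error $O(m^{-2})$, outside an event of probability $O(m^{-3})$.
\begin{itemize}
\item \emph{Small thresholds.} Except with probability $4m^{-3}$, all $|\xi_j|\ge2m^{-4}$, and then $z_l=\sign\xi$ whenever $\theta_l\le m^{-4}$. For these $l$ we also have $\|\E z_l-\E\sign\xi\|_2\le8m^{-5/2}$. The vectors $\dot z_l$ are thus within $O(m^{-2})$ of one another, and one of them is covered by \eqref{eq:each}.
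\item \emph{Large thresholds.} The logarithmic Sobolev inequality implies $\operatorname{Var}(\xi_j)\le2\kappa$. Hence $\|\xi-\E\xi\|_2\le m^2$, except with probability $2\kappa m^{-3}$. By \eqref{eq:lip}, $\|\dot z_l\|_2=O(m^{-2})$ whenever $\theta_l>m^4$.
\end{itemize}
Finally, the terms with $r>L$ in \eqref{eq:usum} sum to at most $2\sqrt m\sum_{r>L}r\delta^{r-1}=o(1)$. The right side of \eqref{eq:usum} is therefore at most $1-7\eps/12+O(\delta)+o(1)\le1-\eps/2$.
\end{proof}

\subsection{Adding the noise}

By Lemma \ref{lem:red}, it suffices to show that, with probability at least $1-Cm^{-\eps/2}$,
\begin{equation}\label{eq:final}
\|u_k(x^*_S+b_S)\|_\infty+\|b\|_\infty/\theta_k\le1-\eps/20\qquad\text{for all $k\in\mathbb Z$ with }\theta_k>\thmin.
\end{equation}

\paragraph{Arbitrary noise.} Since $u_k$ is odd and $x^*_S$ is symmetric, $\E u_k(x_S^*)=0$. Lemma \ref{lem:all} gives $\sup_k\|u_k(x^*_S)\|_\infty\le1-\eps/2$. The rest of the argument is deterministic. We have $\|b_S\|_2\le\|A_S^Te\|_2/(1-c)$. From $b=A^Te+(I-G)_{\cdot S}b_S$ we get $\|b\|_\infty\le\|A^Te\|_\infty+\nu\|b_S\|_2+c\|b\|_\infty$, and hence
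\[
\|b\|_\infty\le2\|A^Te\|_\infty+2\nu\|A_S^Te\|_2.
\]
By \eqref{eq:lip}, \eqref{eq:v} and $\theta_{k-r}\ge\gamma\theta_k$,
\[
\|u_k(x^*_S+b_S)-u_k(x^*_S)\|_\infty\le3\delta+\sum_{r\ge1}r\delta^{r-1}\gamma\nu\,\frac{2\|b_S\|_2}{\theta_{k-r}}\le3\delta+\frac{6\nu\|A_S^Te\|_2}{\theta_k}.
\]
The left side of \eqref{eq:final} is thus at most $1-\eps/2+3\delta+8\eps/20$. This is at most $1-\eps/20$ when $\delta\le\eps/60$.

\paragraph{Gaussian noise.} Each $b_j$ is a centered Gaussian with standard deviation at most $2\alpha\sigma_e$. Except with probability $2/m$, we therefore have $\|b\|_\infty\le4\alpha\sigma_e\sqrt L=\eps\thmin/5$.

Regularity is invariant under translations. Conditionally on $e$, Lemma \ref{lem:all} thus applies to $\xi=x^*_S+b_S$. It gives $\sup_k\|u_k-\bar u_k(e)\|_\infty\le1-\eps/2$, where $\bar u_k(e)=\E[u_k\mid e]$.

Each $\bar u_{k,j}$ is an odd function of $e$, and it is $(2\alpha/\theta_k)$-Lipschitz by \eqref{eq:lip}. Gaussian concentration gives
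\[
\PP\big(|\bar u_{k,j}(e)|>\eps/5\big)\le2\exp\Big(-\frac{\eps^2\theta_k^2}{200\alpha^2\sigma_e^2}\Big)=2m^{-2(\theta_k/\thmin)^2}.
\]
The sum of these probabilities over all $j$, and all $k$ with $\theta_k>\thmin$, is $O(1/m)$. Outside these events, the left side of \eqref{eq:final} is at most $1-\eps/2+2\eps/5$. This proves Theorem \ref{th:main}. \qed

\section{Proof for Noisy Dictionaries}\label{ap:noisy}

\begin{theorem}[Noisy model]\label{th:noisy}
Fix $S$, and let $x^*_S$ be symmetric and $\kappa$-regular. Let $y=\tilde Dx^*+e$ and $\tilde D=D+E$, where $E$ has i.i.d.\ $\mathcal N(0,\sigma^2/n)$ entries and is independent of $(x^*,e)$. Let $R$ be an upper bound on $\sigma$, $\|W\|$, $\|D_S\|$ and all $\|d_j\|_2$, and allow $c,C$ to depend on $R$. Suppose that $\bar G=G+\frac{\sigma^2}n\operatorname{tr}(W)I$ satisfies Conditions 1--3, and that
\[
\sigma^2(s+L^3)L\le cn.
\]
Then the conclusion of Theorem \ref{th:main} holds for the input $(y,\tilde D)$, with $W\tilde D$ in place of $A$ and $\eps/2$ in place of $\eps$.
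\end{theorem}

\begin{proof}
Let $\tilde G=\tilde D^TW^T\tilde D$, so that $\E\tilde G=\bar G$. Implied constants below depend only on $R$. Let $J$ be a pair of indices or a set of the form $S\cup\{j\}$, and fix unit vectors $v,v'\in\R^J$. Then $v^T(\tilde G-\bar G)_{JJ}v'$ is the sum of two terms. The first is a centered Gaussian with standard deviation $O(\sigma/\sqrt n)$. The second is a centered quadratic form in standard Gaussians, whose matrix has Frobenius norm at most $R\sigma^2/\sqrt n$ and spectral norm at most $R\sigma^2/n$.

By the Hanson--Wright inequality \cite{rv}, such a form with matrix $M$ is $O(\|M\|_F\sqrt t+\|M\|t)$, except with probability $2e^{-t}$. Take $t$ to be a large multiple of $|J|+L$, and a union bound over $v,v'$ in a $1/4$-net of size $9^{|J|}$ and over $J$. Since $\sigma^2t/n=O(1)$, we obtain, with probability $1-O(1/m)$,
\[
\|(\tilde G-\bar G)_{JJ}\|=O\big(\sigma\sqrt{(|J|+L)/n}\big)\qquad\text{for all these }J.
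\]
In passing from $\bar G$ to $\tilde G$, the norm in Condition 1 and the support coherence therefore grow by $O(\sqrt{c/L})$. The coherence grows by $O(\sqrt{c/(s+L^3)})$. Since $(s+L)L^3\le(s+L^3)^2$, for small $c$ the matrix $\tilde G$ satisfies the conditions of Theorem \ref{th:main} with $\eps/2$. We apply that theorem conditionally on $E$.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{ap:sharp}

A real equiangular tight frame has $\bmu^2=\frac{m-n}{n(m-1)}$ and $m\le n(n+1)/2$ \cite{sh}. Hence $\frac1{2n}\le\bmu^2\le\frac1n$, $L=O(\ln n)$, and $s$ is of order $n/L$. In particular, $\bmu L\to0$ and $s\|G\|/m=s/n\to0$. For $\ell<1$, Theorem \ref{th:coh} applies.

Let $\ell>1$. The submatrix argument of Appendix \ref{ap:coh}, applied to $(G-I)/\ell$ with arbitrarily small $\eta$, shows that $\|B\|\to0$ in probability. Let $\chi=\sign x^*_S$, which is uniform on $\{\pm1\}^S$.

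\paragraph{A necessary condition.} Suppose that $\|B\|<1$ and that all iterates are supported in $S$. Then $h_k=(x_k-x^*)_S/\theta_k$ satisfies
\[
h_{k+1}=Bh_k-\pi(x^*_S/\theta_{k+1}+Bh_k),\qquad|H_{jS}h_k|\le1\quad(j\notin S).
\]
The sequence $h_k$ is bounded, so the clipped term equals $\chi$ for all large $k$, and $h_k\to-(I-B)^{-1}\chi$. Whatever $\thmax$ is, we must therefore have $\max_{j\notin S}|H_{jS}(I-B)^{-1}\chi|\le1$.

The vectors $H_{jS}((I-B)^{-1}-I)$ have norm $o(L^{-1/2})$. By Hoeffding's inequality, their products with $\chi$ tend to zero in probability, uniformly in $j$. Put $X_j=G_{jS}\chi/(\bmu\sqrt s)$ and $X=\max_{j\notin S}X_j$. Since $\gamma\bmu\sqrt{2sL}\to\sqrt\ell>1$, it suffices to show that $X\ge(1-o(1))\sqrt{2L}$ with probability tending to one.

\paragraph{The $X_j$ are nearly uncorrelated.} We have $G^2=\frac mnG$. For $j\ne l$, the signs $G_{ji}G_{li}/\bmu^2$, $i\notin\{j,l\}$, therefore have average
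\[
\frac{(m/n-2)G_{jl}}{(m-2)\bmu^2},
\]
whose magnitude is at most $1/(n\bmu)=o(1)$. As $s/L\to\infty$, Hoeffding's inequality for sampling without replacement gives $\max_{j\ne l;\ j,l\notin S}|\E[X_jX_l\mid S]|=o(1)$ with probability tending to one. Fix such an $S$.

\paragraph{The maximum.} Fix $a\in(0,1)$ and put $t=a\sqrt{2L}$. Each $X_j$ is a normalized sum of $s$ independent signs, and $t=o(s^{1/6})$. The de Moivre--Laplace tail estimate gives $\PP(X_j\ge t)=m^{-a^2+o(1)}$. Hoeffding's inequality for $X_j+X_l$ gives $\PP(X_j\ge t,\,X_l\ge t)\le m^{-2a^2+o(1)}$. If $Z$ counts the $j\notin S$ with $X_j\ge t$, then
\[
\PP(X\ge t)\ge(\E Z)^2/\E Z^2\ge m^{-o(1)}.
\]
Flipping one sign changes $X$ by at most $2/\sqrt s$, so McDiarmid's inequality gives $\PP(|X-\E X|\ge r)\le2e^{-r^2/2}$. These two bounds force $\E X\ge t-o(\sqrt L)$. McDiarmid's inequality then gives $X\ge t-o(\sqrt L)$ with probability tending to one. Since $a<1$ was arbitrary, the proof is complete. \qed

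\section{Proof of Theorem \ref{th:round}}\label{ap:round}

Let $\eta=\eps/20$. The function $\tilde\pi$ is odd, nondecreasing, $1$-Lipschitz and bounded by $1+\eta$, and its derivative is $(1/\eta)$-Lipschitz. Replace the first equation in \eqref{eq:aux} by $z_k=\tilde\pi(\xi/\theta_k+u_{k,S})$. Existence, oddness and \eqref{eq:lip} follow as before. We need a substitute for Lemma \ref{lem:key} when $\xi$ is $x^*_S$ plus a fixed vector.

Let $Z_k$ and $U_k$ be the $S\times S$ matrices whose $i$th columns are the changes in $z_k$ and $u_{k,S}$ when the $i$th sign is flipped. Then $U_k=-\sum_{r\ge1}B^rZ_{k-r}$. With $h=\xi/\theta_k+u_{k,S}$, for $j\ne i$ we have
\[
(Z_k)_{ji}=\tilde\pi(h_j+(U_k)_{ji})-\tilde\pi(h_j)=\tilde\pi'(h_j)(U_k)_{ji}+R_{ji},\qquad|R_{ji}|\le(U_k)_{ji}^2/\eta.
\]
For $j=i$ the same formula holds with one more term, which comes from the change in $\xi_i$ and is at most $2+2\eta$ in magnitude. The absolute row and column sums of $R$ are at most $\|U_k\|^2/\eta$. By Schur's test,
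\[
\|Z_k\|\le2+2\eta+\|U_k\|+\|U_k\|^2/\eta.
\]
This estimate holds at each step of the fixed-point iteration started at zero. If $\delta\le\eta/4$ and all $\|Z_l\|\le2+4\eta$, then $\|U_k\|\le\eta$, and the new $Z_k$ again has norm at most $2+4\eta$. In the limit, $\|Z_k\|\le2+4\eta$ for every $k$ and every choice of signs.

For a unit vector $v$ and $F=\ip{v,z_k}$, the squared changes of $F$ under the $s$ flips sum to $\|Z_k^Tv\|_2^2\le4(1+2\eta)^2$. Tensorization and \eqref{eq:kl} give $\Ent(e^{\lambda F})\le\frac12(1+2\eta)^2\lambda^2\E e^{\lambda F}$. By Herbst's argument,
\[
\PP\big(|F-\E F|>(1+\eps/10)\,t\sqrt L\big)\le2m^{-t^2/2}.
\]

Apply this to the terms $r\le L$ of \eqref{eq:usum}, for $0\le k\le K$, with the same values of $t$ as in Lemma \ref{lem:all}. The right side of \eqref{eq:usum} is then at most
\[
(1-\eps)(1+\eps/3)(1+\eps/10)+O(\delta)+o(1)\le1-\eps/2,
\]
except with probability $CKm^{-\eps/2}$. The two noise arguments of Appendix \ref{ap:main} use only this bound, symmetry, \eqref{eq:lip} and \eqref{eq:v}. They give \eqref{eq:final} for $0\le k\le K$.

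Finally, we repeat the proof of Lemma \ref{lem:red}. There is now no inner clipping, so $\hat x_l$ obeys the iteration restricted to $S$ for all $l\in\mathbb Z$, without any condition. The rounded shrinkage is $1$-Lipschitz and vanishes on $[-\theta_l,\theta_l]$, so again $\hat x_0=0$. For $k\le K$ with $\theta_k>\thmin$, \eqref{eq:final} shows that no entry outside $S$ is activated in layers $1,\dots,k$. Hence $x_k=\hat x_k$, and
\[
\|x_k-x^*\|_\infty\le(1-\eps/20)\theta_k+(1+\eta)\theta_k=2\theta_k.
\]
This completes the proof. \qed

\end{document}
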